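\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FT}{\mathcal{F}_T}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\vartheta}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
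\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Robust utility maximization with intractable claims\\ of known correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor in a complete market will receive a nontraded claim, integrable and bounded below. She knows its distribution and its covariance with every bounded market payoff, and maximizes her worst-case expected utility. We solve this problem for prudent investors under a standard integrability condition. The preference need not be law-invariant, but it splits into one problem for each wealth level. The unique optimal payoff is obtained by interpolating the marginal utility linearly on an increasing family of sets. We then let the investor know that the first $k$ powers of the claim are uncorrelated with the market. Comonotonic simple payoffs share a worst case for all finitely valued claims if and only if $k=0$, or $k=1$ and the investor is prudent. For exponential utility the preference is rank-dependent when $k\leq1$, and can fail to be so for each $k\geq2$. If the claim has a continuous positive density on $[-1,1]$, the rank-dependent form returns to leading order as $k\to\infty$, with a probability distortion that is always a multiple of $\sin(\pi p)$.
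\end{abstract}

\section{Introduction}

Bonuses, insurance liabilities and similar items enter an investor's final wealth without being traded. Hou and Xu \cite{HX} call such a claim \emph{intractable} when only its distribution is known, and study a robust mean--variance model for it. Li, Xu and Zhou \cite{LXZ} treat expected utility. They show that the worst claim is comonotonic with the investment payoff. This makes the preference law-invariant, leads to a quantile optimization problem, and yields a rank-dependent utility in the exponential case.

The motivation given in \cite{LXZ} is a lack of information on the correlations between the claim and the market. We ask what is left of the problem when \emph{all these correlations are known}. For mean--variance preferences no ambiguity is left, because the variance of total wealth is then determined. For expected utility much remains. The covariances of the claim with all bounded payoffs determine its conditional mean $M$ given the market, but they do not say in which market states the residual risk occurs. Moreover, the comonotonic claim is typically ruled out, and the preference is in general not law-invariant. So the quantile formulation does not apply.

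In this paper we solve the problem for an investor who is prudent in the sense of Kimball \cite{K}, that is, whose marginal utility is convex. For each wealth level $a$ we replace parts of the graph of $u'(a+\cdot)$ by chords, selected by a maximization over closed subsets of the line. The optimal payoff exceeds $a$ where the modified marginal utility, evaluated at $M$, exceeds a multiple of the pricing kernel (Theorems \ref{main} and \ref{budget}). We allow $M$ to be merely an upper bound on the conditional mean, so the preference of \cite{LXZ} is the case $M\equiv\infty$.

We then ask how much more information this structure can absorb. Both \cite{LXZ} and our solution rest on the fact that the worst claim depends on the payoff only through its ranking of the states. Theorem \ref{sharp} shows that, once the conditional mean is known, this holds for all finitely valued claims only under prudence. Once the conditional variance is known too, it fails for some claim whatever the utility. Nevertheless, for exponential utility and a claim with a continuous positive density on $[-1,1]$, the preference is asymptotically rank-dependent when many powers of the claim are uncorrelated with the market. Theorem \ref{sine} gives the size and the shape of the distortion.

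Other work on intractable claims varies the criterion or the set of joint laws. Chi, Xu and Zhuang \cite{CXZ} consider goal-reaching. Chen and Xu \cite{CX} combine the worst and the best cases. Fan and Xu \cite{FX} study insurance when a reference joint law is contaminated by an arbitrary coupling. In the last two papers the extreme couplings are comonotonic or anti-comonotonic, and the problem reduces to quantile optimization. To our knowledge, intractable claims with prescribed conditional moments have not been studied.

Our treatment of the inner minimization comes from martingale transport. We use the \emph{shadows} of Beiglb\"ock and Juillet \cite{BJ16}, in the supermartingale form of Nutz and Stebegg \cite{NS}, and their description by potentials in \cite{BHN,BDN}. Lemma \ref{shadow} is essentially contained in these papers. Proposition \ref{layer} is a version of the optimality of shadow couplings \cite{BJ21}, with prudence in the role of the third-derivative condition of \cite{HT}. Optimizing level sets separately is a familiar device in submodular optimization (Topkis \cite{T}, Bach \cite{B}), and the weights used for Theorem \ref{sine} are those of Bernstein and Szeg\H{o} \cite{Sz}. Our contributions are the solution of the investment problem and the two theorems on higher moments.

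Section \ref{secpf} sets up the model, and Section \ref{seclf} computes the robust preference. The solution is derived in Section \ref{secsol} and made explicit for two classes of claims in Section \ref{secsp}. Section \ref{sechm} treats higher moments, and Section \ref{seccon} closes the paper.

\section{Problem Formulation}\label{secpf}

Let $(\Omega,\mathbf F,\bp)$ carry a Brownian motion $W$ with augmented filtration $\{\mathcal F_t\}$, and fix $T>0$. Randomness outside the market is supplied by a uniform random variable independent of $\FT$. Hence every $\FT$-measurable probability kernel on $\R$ is the conditional law, given $\FT$, of some random variable. An \emph{event} always means an element of $\FT$. A \emph{payoff} is a nonnegative $\FT$-measurable random variable, and it is \emph{simple} if it takes finitely many values. Relations between events or payoffs hold almost surely. The right-continuous quantile function of $Y$ is $Q_Y$, and monotonicity is meant in the weak sense.

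\subsection{Financial Market Model}

The market is that of \cite{LXZ}, with bounded interest rate $r$, invertible volatility $\sigma$ and market price of risk $\theta$. It is standard and complete in the sense of \cite{KS}. An $\{\mathcal F_t\}$-progressive portfolio $\Delta$ generates the wealth
\[
\mathrm dX(t)=\big[r(t)X(t)+\Delta(t)^\top\sigma(t)\theta(t)\big]\dd t+\Delta(t)^\top\sigma(t)\dd W(t),\qquad X(0)=x>0,
\]
and is admissible if this wealth stays nonnegative. The pricing kernel
\[
\rho=\exp\Big(-\int_0^T\big(r+\tfrac12|\theta|^2\big)\dd t-\int_0^T\theta^\top\dd W\Big)
\]
is positive and integrable. We need only two facts from \cite{KS}. Every admissible terminal wealth $X$ satisfies $\E[\rho X]\leq x$, and every payoff $X$ with $\E[\rho X]=x$ is replicated by an admissible portfolio. Let $\X$ be the set of payoffs with $\E[\rho X]<\infty$.

\subsection{Investment Problem}

At time $T$ the investor receives a claim $\pr$ with law $\nu$. Her utility function is $u$.

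\begin{assumption}\label{basic}
We have $b:=\operatorname{ess\,inf}\pr>-\infty$ and $\E[\pr]<\infty$. The function $u$ is continuous on $[b,\infty)$ and $C^1$ on $(b,\infty)$, and $u'$ is strictly decreasing with $u'(\infty)=0$.
\end{assumption}

Besides $\nu$, she knows an $\FT$-measurable $M$ with values in $[b,\infty]$ such that $\E[\pr\mid\FT]\leq M$. The claims she cannot tell apart from $\pr$ form the nonempty set
\[
\Y:=\big\{Y\sim\pr:\ \E[Y\mid\FT]\leq M\big\}.
\]
Our main case is $\E[M]=\E[\pr]$. The constraint then reads $\E[Y\mid\FT]=M$, which says exactly that $\Cov(X,Y)=\Cov(X,\pr)$ for every bounded payoff $X$. The problem is
\begin{equation}\label{problem}
V(x):=\sup_{X\in\X,\ \E[\rho X]\leq x}J(X),\qquad\text{where}\quad J(X):=\inf_{Y\in\Y}\E[u(X+Y)].
\end{equation}
With the convention $\sup\emptyset=0$, let $I(z):=\sup\{a>0:u'(b+a)>z\}$ for $z>0$. This is the maximizer of $u(b+a)-az$ over $a\geq0$. The next two assumptions are in force until the end of Section \ref{secsp}.

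\begin{assumption}\label{prudent}
The investor is prudent: $u'$ is convex on $(b,\infty)$.
\end{assumption}

\begin{assumption}\label{integrable}
$\E[u(b+I(\lam\rho))]<\infty$ for every $\lam>0$.
\end{assumption}

Both hold for exponential utility in any market, and for power utility when $\rho$ is lognormal. By the maximizing property of $I$,
\[
\lam\rho I(\lam\rho)\leq u(b+I(\lam\rho))-u(b),\qquad u(b+X)\leq u(b+I(\rho))+\rho X.
\]
So $I(\lam\rho)\in\X$, and $u(b+X)$ is integrable for all $X\in\X$. Since $u$ is concave and $Y\geq b$,
\begin{equation}\label{cont}
|J(X)-J(X')|\leq\E\,|u(b+X)-u(b+X')|,\qquad X,X'\in\X.
\end{equation}
In particular $J$ is finite on $\X$, because $J(0)=\E[u(\pr)]$ is.

\section{Layer Formulation}\label{seclf}

For $a>0$ put $g_a(y):=u'(a+y)$. On $[b,\infty)$ this function is positive, convex and Lipschitz, and it decreases to $0$. By Tonelli's theorem,
\begin{equation}\label{tonelli}
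\E[u(X+Y)]=\E[u(\pr)]+\int_0^\infty\E\big[g_a(Y)\one_{\{X>a\}}\big]\dd a,\qquad Y\sim\pr.
\end{equation}
We show that the infimum over $Y$ can be taken inside the integral.

\subsection{The worst claim}

For a finite measure $\eta$ on $[b,\infty]$ and an event $A$, define
\[
\Phi_\eta(z):=\int(z-y)^+\eta(\mathrm dy),\qquad\Phi_A(z):=\E[(z-M)^+\one_A],\qquad z\in\R,
\]
and let $\law_A(Y):=\bp(A\cap\{Y\in\cdot\})$. A convex function that vanishes on $(-\infty,b]$ and has finite slope $c$ at $+\infty$ equals $\Phi_\eta$ for a unique measure $\eta$ on $[b,\infty)$. This measure is its second derivative and has mass $c$.

Let $R_A$ be the largest convex function on $\R$ that lies below $\Phi_\nu-\Phi_A$ and has all slopes at most $\bp(A^c)$. For $Y\in\Y$, Jensen's inequality gives $\Phi_A\leq\Phi_{\law_A(Y)}$. So $\Phi_{\law_{A^c}(Y)}$ is one such function, and
\begin{equation}\label{competitor}
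R_A\geq\Phi_{\law_{A^c}(Y)}=\Phi_\nu-\Phi_{\law_A(Y)}.
\end{equation}
Therefore $R_A$ vanishes on $(-\infty,b]$ and has slope exactly $\bp(A^c)$ at $+\infty$. Also $R_\emptyset=\Phi_\nu$ and $R_\Omega=0$. Finally,
\begin{equation}\label{affine}
R_A\text{ is affine near every point at which }R_A<\Phi_\nu-\Phi_A,
\end{equation}
since otherwise a short chord would enlarge it.

\begin{lemma}\label{shadow}
For each event $A$ there is a measure $S_A$ on $[b,\infty)$, of mass $\bp(A)$, with $\Phi_{S_A}=\Phi_\nu-R_A$. These measures have the following properties.
\begin{enumerate}
\item $S_A\leq S_B\leq S_\Omega=\nu$ whenever $A\subseteq B$.
\item $\int g_a\dd S_A\leq\E[g_a(Y)\one_A]$ for all $a>0$ and $Y\in\Y$.
\item If $A_1\subseteq\dots\subseteq A_n$, then some $Y\in\Y$ satisfies $\law_{A_i}(Y)=S_{A_i}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A\subseteq B$ and $D:=R_A-R_B$. The convex function $R_B+\Phi_{B\setminus A}$ lies below $\Phi_\nu-\Phi_A$ and has slopes at most $\bp(A^c)$. Hence $D\geq\Phi_{B\setminus A}$. At a point where $R_B=\Phi_\nu-\Phi_B$ the reverse inequality also holds, so $D$ touches the convex function $\Phi_{B\setminus A}$ from above. Near any other point $D$ is convex, by \eqref{affine}. Thus the continuous function $D$ is, at every point, locally supported from below by a line.

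This forces $D$ to be convex. Otherwise $D$ minus one of its chords has a positive maximum between the endpoints of the chord. At the leftmost maximizer the local supporting line of this difference must be horizontal. The difference is then locally constant, a contradiction.

So $D=\Phi_\eta$ for a measure $\eta$ of mass $\bp(B\setminus A)$. Taking $A=\emptyset$ defines $S_B$. In general $\eta=S_B-S_A$, which proves Statement 1 and
\begin{equation}\label{order}
\Phi_{B\setminus A}\leq\Phi_{S_B-S_A}.
\end{equation}
Statement 2 follows from \eqref{competitor} and $g_a(y)=\int_{(b,\infty)}(z-y)^+g_a''(\mathrm dz)$.

For Statement 3 we use Strassen's theorem \cite{St}: if $\mu$ and $\eta$ are measures on $\R$ with the same finite mass, finite first moments and $\Phi_\mu\leq\Phi_\eta$, then there is a probability kernel $\kappa$ with $\mu\kappa=\eta$ and $\int y\,\kappa(m,\mathrm dy)\leq m$. The conclusion extends to a measure $\mu$ on $[b,\infty]$ with infinite first moment. Indeed, replace $\mu$ by its image under $m\mapsto m\wedge N$, where $\int(m\wedge N)\dd\mu\geq\int y\dd\eta$. The potential is unchanged for $z\leq N$, and for $z>N$ it is at most $\int(z-y)\dd\eta\leq\Phi_\eta(z)$.

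Put $A_0=\emptyset$ and $A_{n+1}=\Omega$. By \eqref{order} there is such a kernel $\kappa_i$ from $\law_{A_i\setminus A_{i-1}}(M)$ to $S_{A_i}-S_{A_{i-1}}$. Take $Y$ with conditional law $\kappa_i(M,\cdot)$ on $A_i\setminus A_{i-1}$, for $i=1,\dots,n+1$.
\end{proof}

The measure $S_A$ is the shadow of $\law_A(M)$ in $\nu$. It does not depend on $u$. By the lemma,
\begin{equation}\label{defG}
G_a(A):=\int g_a\dd S_A=\min_{Y\in\Y}\E[g_a(Y)\one_A].
\end{equation}

\begin{proposition}\label{layer}
For every $X\in\X$,
\begin{equation}\label{Jlayer}
J(X)=\E[u(\pr)]+\int_0^\infty G_a(\{X>a\})\dd a.
\end{equation}
\end{proposition}

\begin{proof}
The integrand is decreasing in $a$, hence measurable. The inequality ``$\geq$'' follows from \eqref{tonelli} and \eqref{defG}. If $X$ is simple, its level sets form a finite chain, and Statement 3 of Lemma \ref{shadow} gives equality. In general take simple $X_n\uparrow X$. By Statement 1, $J(X_n)$ is at most the right side of \eqref{Jlayer}, and $J(X_n)\to J(X)$ by \eqref{cont}.
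\end{proof}

\subsection{Interpolated marginal utility}

Let $\K$ be the family of closed subsets of $\supp\nu$ that contain $b$. For $K\in\K$, let $g_a^K$ be the continuous function on $[b,\infty]$ that equals $g_a$ on $K$, is affine on each bounded gap of $K$, and is constant to the right of $\max K$ if $K$ is bounded. It is convex and decreasing, and $g_a\leq g_a^K\leq g_a(b)$. Enlarging $K$ lowers $g_a^K$.

\begin{lemma}\label{chord}
Let $\psi\geq g_a$ be continuous, convex and decreasing on $[b,\infty)$, with $\psi(\infty)$ defined as a limit. Then
\begin{equation}\label{weak}
G_a(A)\geq\E[\psi(M)\one_A]-\int(\psi-g_a)\dd\nu.
\end{equation}
Equality holds for $\psi=g_a^K$ whenever $K\in\K$ satisfies
\begin{equation}\label{contact}
\supp(\nu-S_A)\subseteq K\subseteq\{\Phi_{S_A}=\Phi_A\}.
\end{equation}
The set $K(A):=\{b\}\cup\supp(\nu-S_A)$ satisfies \eqref{contact}.
\end{lemma}

\begin{proof}
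For $Y\in\Y$ we have $\E[g_a(Y)\one_A]\geq\E[\psi(Y)\one_A]-\E[(\psi-g_a)(Y)]$ and $\E[\psi(Y)\mid\FT]\geq\psi(M)$. This gives \eqref{weak}.

Now let $\psi=g_a^K$. On $[b,\infty]$ we can write $\psi(y)=\psi(\infty)+\int_{(b,\infty)}(z-y)^+\psi''(\mathrm dz)$, where $\psi''$ is carried by $K$. The second inclusion in \eqref{contact} therefore gives $\int\psi\dd S_A=\E[\psi(M)\one_A]$. The first gives $\int(\psi-g_a)\dd S_A=\int(\psi-g_a)\dd\nu$. Subtracting, we obtain equality in \eqref{weak}. The last assertion follows from \eqref{affine}, because $R_A=\Phi_{\nu-S_A}$ and all potentials vanish at $b$.
\end{proof}

\section{Solution}\label{secsol}

For $\lam>0$ consider the Lagrangian problem
\begin{equation}\label{lagrange}
V_\lam:=\sup_{X\in\X}\big\{J(X)-\lam\E[\rho X]\big\}.
\end{equation}
By Proposition \ref{layer} its objective equals
\begin{equation}\label{Llayer}
\E[u(\pr)]+\int_0^\infty L_{a,\lam}(\{X>a\})\dd a,\qquad L_{a,\lam}(A):=G_a(A)-\lam\E[\rho\one_A].
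\end{equation}
We first maximize the integrand for each $a$, and then show that the maximizers are the level sets of one payoff.

\subsection{The problem at one wealth level}

The search over events can be replaced by a search over subsets of the line:
\begin{equation}\label{level}
v_\lam(a):=\sup_{K\in\K}\Big\{\E\big[(g_a^K(M)-\lam\rho)^+\big]-\int(g_a^K-g_a)\dd\nu\Big\}.
\end{equation}

\begin{lemma}\label{onelevel}
We have $v_\lam(a)=\sup_AL_{a,\lam}(A)$, and both suprema are attained. If $K$ solves \eqref{level}, then $\{g_a^K(M)>\lam\rho\}$ maximizes $L_{a,\lam}$. If $A$ maximizes $L_{a,\lam}$, then every $K\in\K$ satisfying \eqref{contact} solves \eqref{level}.
\end{lemma}

\begin{proof}
Consider $\E[(g_a^K(M)-\lam\rho)\one_A]-\int(g_a^K-g_a)\dd\nu$. Its maximum over $K$ is $L_{a,\lam}(A)$, by Lemma \ref{chord}. Its maximum over $A$ is the objective in \eqref{level}. This proves everything except attainment, for which it now suffices to find a maximizer of $L_{a,\lam}$.

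Let $K_n$ be a maximizing sequence in \eqref{level}. The functions $\psi_n=g_a^{K_n}$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge pointwise on $[b,\infty)$ to a continuous, convex and decreasing $\psi\geq g_a$. By monotonicity, $\limsup\psi_n(\infty)\leq\psi(\infty)$. Fatou's lemma and \eqref{weak} yield
\[
v_\lam(a)\leq\E[(\psi(M)-\lam\rho)^+]-\int(\psi-g_a)\dd\nu\leq L_{a,\lam}(\{\psi(M)>\lam\rho\}).\qedhere
\]
\end{proof}

\begin{lemma}\label{nested}
Let $a<a'$ and $\lam\leq\lam'$. If $A$ maximizes $L_{a,\lam}$ and $A'$ maximizes $L_{a',\lam'}$, then $A'\subseteq A$.
\end{lemma}

\begin{proof}
Take $Y$ as in Lemma \ref{shadow} for the chain $A\cap A'\subseteq A\cup A'$. By \eqref{defG},
\[
G_a(A\cap A')+G_a(A\cup A')=\E[g_a(Y)(\one_A+\one_{A'})]\geq G_a(A)+G_a(A').
\]
Let $\eta:=S_{A'}-S_{A\cap A'}$, a nonnegative measure of mass $\bp(A'\setminus A)$. Then
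\begin{align*}
0&\geq L_{a,\lam}(A\cup A')-L_{a,\lam}(A)\geq L_{a,\lam}(A')-L_{a,\lam}(A\cap A')\\
&\geq L_{a',\lam'}(A')-L_{a',\lam'}(A\cap A')+\int(g_a-g_{a'})\dd\eta\geq\int(g_a-g_{a'})\dd\eta.
\end{align*}
Since $g_a>g_{a'}$ on $[b,\infty)$, we conclude that $\eta=0$.
\end{proof}

\subsection{Characterization of solution}

Write $\mathbb Q_+$ for the positive rationals.

\begin{theorem}[Optimal payoff]\label{main}
Suppose Assumptions \ref{basic}--\ref{integrable} hold and let $\lam>0$. For each $a>0$ let $K_a$ be any solution to \eqref{level}. Then
\begin{equation}\label{Xlam}
X_\lam:=\sup\big\{a\in\mathbb Q_+:\ g_a^{K_a}(M)>\lam\rho\big\}
\end{equation}
is the unique solution to \eqref{lagrange}, and $V_\lam=\E[u(\pr)]+\int_0^\infty v_\lam(a)\dd a$. Moreover:
\begin{enumerate}
\item The sets $K_a$ can be chosen to increase with $a$.
\item $X_\lam$ is a function of $(M,\rho)$ that is decreasing in each variable and has convex lower level sets in $[b,\infty)\times(0,\infty)$.
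\item $(I(\lam\rho)+b-M)^+\leq X_\lam\leq I(\lam\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 3 follows from $g_a\leq g_a^K\leq g_a(b)$, and it shows that $X_\lam\in\X$. The function of $(M,\rho)$ in \eqref{Xlam} is decreasing in each variable. Its lower level set at height $c\geq0$ is the intersection of the epigraphs of the convex functions $g_a^{K_a}/\lam$ over rational $a>c$. This proves Statement 2.

By Lemma \ref{onelevel}, the event $A_a:=\{g_a^{K_a}(M)>\lam\rho\}$ maximizes $L_{a,\lam}$. By Lemma \ref{nested} these events decrease in $a$. The set $\{X_\lam>a\}$ is the union of the $A_{a'}$ over rational $a'>a$. So it equals $A_a$ at every continuity point of $a\mapsto\bp(A_a)$. Thus $X_\lam$ maximizes the integrand in \eqref{Llayer} for all but countably many $a$. This proves its optimality and the formula for $V_\lam$.

If $X$ is any solution, then $\{X>a\}$ maximizes $L_{a,\lam}$ for almost every $a$. For such $a$, Lemma \ref{nested} gives $A_{a''}\subseteq\{X>a\}\subseteq A_{a'}$ whenever $a'<a<a''$. Hence $\{X>a\}=\{X_\lam>a\}$ for almost every $a$, and $X=X_\lam$.

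Finally, the sets $K(A_a)$ solve \eqref{level} by Lemma \ref{onelevel}, and they increase with $a$ by Statement 1 of Lemma \ref{shadow}.
\end{proof}

With an increasing choice of $K_a$, the map $a\mapsto g_a^{K_a}(M)$ is decreasing. The robust investor thus chooses the same payoff as a classical investor with this state-dependent marginal utility. Where $M\in K_a$ it equals $u'(a+M)$, as if the claim were exactly $M$. Where $M$ lies in a bounded gap of $K_a$, it is the marginal utility she would have if the claim were a lottery with mean $M$ on the two ends of the gap.

\begin{remark}
If $\pr$ takes $n$ values, the objective in \eqref{level} is a sum of one term for each pair of consecutive points of $K$ and one term for $\max K$. So \eqref{level} is a longest path problem in an acyclic graph with $O(n^2)$ edges.
\end{remark}

It remains to meet the budget constraint.

\begin{theorem}[Optimal investment]\label{budget}
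Under Assumptions \ref{basic}--\ref{integrable}, for every $x>0$ there is $\lam>0$ with $\E[\rho X_\lam]=x$. For this $\lam$, the payoff $X_\lam$ is the unique solution to \eqref{problem}, its replicating portfolio is optimal, and $V(x)=V_\lam+\lam x$.
\end{theorem}

\begin{proof}
By Lemma \ref{nested}, $X_\lam$ is decreasing in $\lam$. Let $\lam_n\to\lam>0$ monotonically. Then $X_{\lam_n}$ converges to some $\overline X$ and is dominated by $I(\rho\inf_n\lam_n)\in\X$. By \eqref{cont} and dominated convergence, we may pass to the limit in
\[
J(X_{\lam_n})-\lam_n\E[\rho X_{\lam_n}]\geq J(X_\lam)-\lam_n\E[\rho X_\lam].
\]
Uniqueness gives $\overline X=X_\lam$. Hence $\chi(\lam):=\E[\rho X_\lam]$ is continuous. As $\lam\to\infty$, we have $\chi(\lam)\leq\E[\rho I(\lam\rho)]\to0$.

Now fix $a\in\mathbb Q_+$ and let $A_a$ be as in the previous proof. The inequality $L_{a,\lam}(A_a)\geq L_{a,\lam}(\Omega)$ gives $\int g_a\dd(\nu-S_{A_a})\leq\lam\E[\rho]$. So for every $N\geq b$,
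\[
\bp(X_\lam<a)\leq\bp(A_a^c)\leq\lam\E[\rho]/g_a(N)+\nu((N,\infty)).
\]
Thus $X_\lam\to\infty$ in probability and $\chi(\lam)\to\infty$ as $\lam\to0$. The required $\lam$ therefore exists. Any feasible $X$ satisfies $J(X)\leq V_\lam+\lam x=J(X_\lam)$, with equality only if $X$ solves \eqref{lagrange}.
\end{proof}

\section{Two Special Cases}\label{secsp}

\subsection{Uncorrelated claims}

Let $M\equiv m\in[\E[\pr],\infty]$. The case $m=\E[\pr]$ describes a claim uncorrelated with every bounded payoff. For $p\in(0,1]$, let $s(p)$ be the largest $s\in[0,1-p]$ with $\int_s^{s+p}Q_\pr(t)\dd t\leq mp$, and put $s(0)=1$.

\begin{proposition}\label{window}
If $M\equiv m$ and $\bp(A)=p$, then
\begin{equation}\label{Gwindow}
G_a(A)=\int_{s(p)}^{s(p)+p}u'(a+Q_\pr(t))\dd t.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $0<p<1$. Put $s=s(p)$, and let $\eta$ be the image under $Q_\pr$ of Lebesgue measure on $(s,s+p)$. Either $s=1-p$ or $\eta$ has mean $m$. In both cases the mean of $\eta$ lies in $[\E[\pr],m]$, so that of $\nu-\eta$ is at most $m$. The claim with conditional law $\eta/p$ on $A$ and $(\nu-\eta)/(1-p)$ on $A^c$ therefore belongs to $\Y$. This proves ``$\leq$''.

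If $s=1-p$, let $\ell$ be the constant $g_a(Q_\pr(s))$. Otherwise let $\ell$ be the line that agrees with $g_a$ at $Q_\pr(s)$ and $Q_\pr(s+p)$, or a tangent if these points coincide. Then $g_a\leq\ell$ holds $\eta$-a.e., and $g_a\geq\ell$ holds $(\nu-\eta)$-a.e. Let $Y\in\Y$ and $\eta'=\law_A(Y)$. Since $0\leq\eta'\leq\nu$, we get $\int(g_a-\ell)\dd\eta'\geq\int(g_a-\ell)\dd\eta$. Since $\eta'$ has mass $p$ and mean at most $m$, and $\ell$ is decreasing, we also get $\int\ell\dd\eta'\geq\int\ell\dd\eta$ in both cases. Adding the two inequalities proves ``$\geq$''.
\end{proof}

For $m=\infty$ the window in \eqref{Gwindow} is $(1-p,1)$, and \eqref{Jlayer} becomes the formula $J(X)=\int_0^1u(Q_X+Q_\pr)\dd t$ of \cite[Lemma 3.2]{LXZ}. For an uncorrelated claim the window moves to the center of the distribution. The best market states receive the values closest to the mean, and the worst states receive both tails. So the countercyclical dispersion of income postulated by Mankiw \cite{M} and Constantinides and Duffie \cite{CD} arises here as a worst case.

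Let $U$ be an $\FT$-measurable uniform variable with $\rho=Q_\rho(U)$. Let $p_a$ maximize the right side of \eqref{Gwindow} minus $\lam\int_0^pQ_\rho(t)\dd t$ over $p\in[0,1]$. Since $\{U<p\}$ is a cheapest event of probability $p$, the event $\{U<p_a\}$ maximizes $L_{a,\lam}$. The proof of Theorem \ref{main} then gives $X_\lam=\sup\{a\in\mathbb Q_+:U<p_a\}$.

Substituting \eqref{Gwindow} into \eqref{Jlayer} also yields the following.

\begin{corollary}\label{rdu}
If $M\equiv m$ and $u(x)=-e^{-\alpha x}$ with $\alpha>0$, then $J$ is a multiple of a rank-dependent utility:
\begin{equation}\label{rduform}
J(X)=\E[e^{-\alpha\pr}]\Big(u(0)+\int_0^\infty u'(a)\,w(\bp(X>a))\dd a\Big),
\end{equation}
where $w(p)=\int_{s(p)}^{s(p)+p}e^{-\alpha Q_\pr(t)}\dd t\big/\E[e^{-\alpha\pr}]$.
\end{corollary}

For instance, if $\pr$ is symmetric about $m=0$, then $w(p)$ is proportional to $\int_0^p\cosh(\alpha Q_{|\pr|}(t))\dd t$. The uncorrelated claim $\pr$ is then equivalent to the fully intractable claim $-\alpha^{-1}\ln\cosh(\alpha\pr)$.

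\subsection{Claims with three values}

Let $\supp\nu=\{y_0,y_1,y_2\}$ with $y_0<y_1<y_2$, and let $M$ be arbitrary subject to $\E[M]=\E[\pr]$. Put $K^0=\{y_0,y_1,y_2\}$, $K^1=\{y_0,y_2\}$ and $X^i:=\sup\{a>0:g_a^{K^i}(M)>\lam\rho\}$. Then $X^0\leq X^1$. These are the classical optimal payoffs when the residual risk is, in every state, as small or as large as the three values allow.

\begin{corollary}
There is a constant $c\in[0,\infty]$ such that $X_\lam=\max\{X^0,\min\{c,X^1\}\}$.
\end{corollary}

\begin{proof}
By Statement 3 of Lemma \ref{shadow}, $S_A$ and $\law_A(M)$ have the same mass and first moment. Both are carried by $[y_0,y_2]$, so $\Phi_{S_A}(y_2)=\Phi_A(y_2)$. Hence the increasing sets $K(A_a)\cup\{y_2\}$ satisfy \eqref{contact} and solve \eqref{level}. For some $c$ they equal $K^1$ when $a<c$ and $K^0$ when $a>c$. Now apply \eqref{Xlam}.
\end{proof}

\section{Higher Conditional Moments}\label{sechm}

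We now drop Assumptions \ref{prudent} and \ref{integrable}. For a bounded claim and an integer $k\geq0$, let
\[
\Y_k:=\big\{Y\sim\pr:\ \E[Y^j\mid\FT]=\E[\pr^j]\ \text{ for }j\leq k\big\},\qquad J_k(X):=\inf_{Y\in\Y_k}\E[u(X+Y)].
\]
A minimizer is called a \emph{worst case} for $X$. The cases $k=0$ and $k=1$ correspond to $M\equiv\infty$ and $M\equiv\E[\pr]$.

\subsection{Worst cases determined by ranks}

\begin{theorem}\label{sharp}
Let $u:[b,\infty)\to\R$ be as in Assumption \ref{basic}, and let $k\geq0$. The following are equivalent.
\begin{enumerate}
\item For every claim with finitely many values in $[b,\infty)$, any two comonotonic simple payoffs have a common worst case in $\Y_k$.
\item Either $k=0$, or $k=1$ and $u'$ is convex.
\end{enumerate}
If $u$ is exponential and $k\geq2$, there is a claim with $k+3$ values for which $J_k$ is not of the form \eqref{rduform} for any function $w$.
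\end{theorem}

\begin{proof}
$2\Longrightarrow1$: If $k=0$, take $Y$ comonotonic with the sum of the two payoffs, and hence with each of them; see \cite[Lemma 3.2]{LXZ}. If $k=1$ and $u'$ is convex, the level sets of the two payoffs form one finite chain. We apply \eqref{tonelli} and Lemma \ref{shadow}, whose proof did not use Assumption \ref{integrable}.

$1\Longrightarrow2$: First let $k=1$ and suppose $u'$ is not convex. Choose three points in $(b,\infty)$ at which the second divided difference of $u'$ is negative, and let $\nu$ be uniform on them. Let $\delta$ be the signed measure representing this divided difference, and put $d(c):=\int u(c+y)\,\delta(\mathrm dy)$. Then $d'(0)<0$. Moreover $d(0)<0$ by strict concavity, and $d(\infty)=0$ because $u'(\infty)=0$. So there are $c_1,c_2>0$ with $d(c_1)<d(0)<d(c_2)$.

Let $\bp(A)=1/2$. For $Y\in\Y_1$ we have $\law_A(Y)=\nu/2+\tau\delta$ and $\law_{A^c}(Y)=\nu/2-\tau\delta$, where $\tau$ ranges over a nondegenerate interval. Up to a constant, $\E[u(c_i\one_A+Y)]$ equals $\tau(d(c_i)-d(0))$. A worst case for $c_1\one_A$ maximizes $\tau$, and one for $c_2\one_A$ minimizes it. So Statement 1 fails.

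Now let $k\geq2$ and put $g(y):=u(1+y)-u(y)$. This function is positive and tends to $0$, so it differs from any given polynomial at all large $y$. We can therefore choose successively $y_1<\dots<y_{k+3}$ in $[b,\infty)$ such that no polynomial of degree at most $k$ agrees with $g$ at $k+2$ of these points.

The signed measures on these points that annihilate all polynomials of degree at most $k$ form a plane $E$, which we equip with a Euclidean norm. A nonzero element of $E$ charges at least $k+2$ points. So the functionals $\ell_i(e):=e(\{y_i\})$ on $E$ are pairwise linearly independent. Let $\nu^0$ be the probability measure with weights proportional to the norms $\|\ell_i\|$, and let
\[
\Pi:=\{\nu^0+e:\ e\in E,\ \nu^0+e\geq0\}.
\]
This is the set of laws on our points with the same first $k$ moments as $\nu^0$. It is a compact polygon bounded by $k+3$ distinct tangents to one circle, so it has $k+3\geq5$ edges. The $i$th edge consists of the laws in $\Pi$ that do not charge $y_i$.

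The direction of each edge is a divided difference on $k+2$ points. By our choice of points, $\eta\mapsto\int g\dd\eta$ is not constant on any edge. It therefore has a unique minimizer $\eta_-$ and a unique maximizer $\eta_+$ on $\Pi$, and both are vertices. Two vertices meet at most four edges, so some edge, say the $i$th, contains neither. Let $\zeta$ be its midpoint, and let the claim have law
\[
\nu:=\tfrac12(\eta_-+\zeta).
\]
This law charges all $k+3$ points, so $\ep\eta_+\leq\nu$ for some $\ep\in(0,1/2)$. Take events $A_1\subseteq A_2$ with probabilities $1/2$ and $1-\ep$.

We have $\E[u(\one_A+Y)]=\E[u(\pr)]+\E[g(Y)\one_A]$. The laws of $Y\in\Y_k$ given $A$ and given $A^c$ lie in $\Pi$, and every pair in $\Pi$ with weighted average $\nu$ occurs. Hence a worst case for $\one_{A_1}$ has law $\eta_-$ given $A_1$ and law $\zeta$ given $A_1^c$. In particular it never equals $y_i$ on $A_1^c$. A worst case for $\one_{A_2}$ has law $\eta_+$ given $A_2^c\subseteq A_1^c$, and $\eta_+$ charges $y_i$. So Statement 1 fails.

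Finally, for exponential $u$ we have
\[
u(\one_{A_1}+\one_{A_2}+Y)-u(Y)=g(Y)\one_{A_2}+e^{-\alpha}g(Y)\one_{A_1}.
\]
The form \eqref{rduform} would make the infimum of the expectation of this sum equal to the sum of the two separate infima. The former is attained, being a linear program over a compact polytope. Its minimizer would be a common worst case for $\one_{A_1}$ and $\one_{A_2}$, which is impossible.
\end{proof}

\subsection{Many moments}

Let $u(x)=-e^{-\alpha x}$. If the claim is known to be independent of the market, the preference is $J_\perp(X):=\E[e^{-\alpha\pr}]\,\E[u(X)]$. We now determine how $J_k$ approaches $J_\perp$. Let $\mu(\mathrm dy)=\mathrm dy/(\pi\sqrt{1-y^2})$ be the arcsine law on $[-1,1]$, and write $\GM(f):=\exp\int\ln f\dd\mu$ for the geometric mean.

\begin{theorem}\label{sine}
Let $u(x)=-e^{-\alpha x}$ with $\alpha>0$. Suppose $\pr$ takes values in $[-1,1]$ and has a continuous, strictly positive density $f$ there. Put
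\[
\ep_k:=\GM(f)\,\frac{(\alpha/2)^{k+1}}{(k+1)!}.
\]
Then, as $k\to\infty$, uniformly over all payoffs $X$,
\[
J_k(X)=J_\perp(X)-\ep_k\int_0^\infty u'(a)\sin\big(\pi\bp(X>a)\big)\dd a+o(\ep_k).
\]
\end{theorem}

In other words, \eqref{rduform} holds up to $o(\ep_k)$ with $w(p)=p-\ep_k\sin(\pi p)/\E[e^{-\alpha\pr}]$.

\begin{proof}
Put $n=k+1$ and $H=e^{-\alpha X}=\int_0^\infty u'(a)\one_{\{X\leq a\}}\dd a$. Write $X=Q_X(U)$ with $U$ uniform and $\FT$-measurable, and set
\[
\Xi:=\E[H\cos(\pi U)]=\frac1\pi\int_0^\infty u'(a)\sin\big(\pi\bp(X>a)\big)\dd a\in[0,1/\pi].
\]

\emph{Step 1: Reduction to one polynomial.} We have $J_\perp(X)-J_k(X)=\sup_{Y\in\Y_k}\Cov(H,e^{-\alpha Y})$. Replacing $\pr$ by $-\pr$ leaves $\GM(f)$ unchanged, so we may work with $e^{\alpha Y}$ instead. In terms of the Chebyshev polynomials $\Ch_j(\cos\phi)=\cos j\phi$, we have the classical expansion $e^{\alpha y}=\sum_ja_j\Ch_j(y)$, where for $j\geq1$
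\[
a_j=2\sum_{i\geq0}\frac{(\alpha/2)^{j+2i}}{i!\,(j+i)!}=\frac{2(\alpha/2)^j}{j!}\,(1+o(1)).
\]
For $Y\in\Y_k$ the terms with $j<n$ are uncorrelated with $H$. Those with $j>n$ contribute $o(a_n)$, uniformly in $X$ and $Y$. Let $\varphi(y)=\pi\sqrt{1-y^2}f(y)$ be the density of $\nu$ with respect to $\mu$. Since $\GM(1-y^2)=1/4$, we have $\GM(\varphi)=\frac\pi2\GM(f)$. It thus suffices to show that, uniformly in $X$,
\begin{equation}\label{goal}
C_n:=\sup_{Y\in\Y_k}\Cov(H,\Ch_n(Y))\longrightarrow\GM(\varphi)\,\Xi.
\end{equation}

\emph{Step 2: Bernstein--Szeg\H{o} weights.} Let $q$ be a polynomial that is positive on $[-1,1]$. By the Fej\'er--Riesz theorem, $q(\cos\phi)=h(z)h(1/z)$ for $z=e^{\mathrm i\phi}$, where $h$ is a real polynomial of the same degree without zeros in the closed unit disc. Then $\GM(q)=h(0)^2$. For an integer $N>\deg q$ put
\[
B(z):=z^Nh(1/z)/h(z),\qquad\beta(\cos\phi):=\operatorname{Re}B(e^{\mathrm i\phi}).
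\]
The function $B$ is analytic on the closed disc, vanishes at $0$, and has modulus one on the circle. So $\Ch_l(\beta)=\operatorname{Re}B^l$ has $\mu$-mean zero for each $l\geq1$, and the image of $\mu$ under $\beta$ is $\mu$. On the circle, $z^{\pm j}B^l/q=z^{N\pm j}B^{l-1}/h^2$. The mean value property gives, for $0\leq j\leq N$ and $l\geq1$,
\[
\int\Ch_j\,\Ch_l(\beta)\,\frac{\mathrm d\mu}{q}=
\begin{cases}\frac12\GM(1/q),&j=N\text{ and }l=1,\\ 0,&\text{otherwise.}\end{cases}
\]
Let $P$ be a polynomial of degree at most $N$, with $\Ch_N$-coefficient $c(P)$. Comparing Chebyshev moments, we see that the image of $P\mu/q$ under $\beta$ has $\mu$-density $t\mapsto\int P\dd\mu/q+c(P)\GM(1/q)\,t$. Disintegrating along $\beta$, we obtain nonnegative measures $\kappa_t$ with $\mu/q=\int\kappa_t\,\mu(\mathrm dt)$ and, for almost every $t$ and all such $P$,
\begin{equation}\label{quad}
\int P\dd(\kappa_t-\mu/q)=c(P)\,\GM(1/q)\,t.
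\end{equation}

\emph{Step 3: Lower bound.} Put $s(y)=1-y^2$. Suppose $s/q\leq\varphi$ and $n>\deg q$, and take $N=n+2$. Consider the kernel
\[
\nu+s\cdot\big(\kappa_{-\cos(\pi U)}-\mu/q\big).
\]
It is nonnegative, and its expectation is $\nu$ because $-\cos(\pi U)$ has law $\mu$. By \eqref{quad} its moments of orders $0,\dots,k$ are those of $\nu$. So it is the conditional law of some $Y\in\Y_k$. Since $c(s\Ch_n)=-1/4$, formula \eqref{quad} gives
\[
C_n\geq\Cov(H,\Ch_n(Y))=\tfrac14\GM(1/q)\,\Xi=\GM(s/q)\,\Xi.
\]

\emph{Step 4: Upper bound.} Suppose instead that $\varphi\leq1/q$ and $n>\deg q$, and take $N=n$. Let $A$ be an event of probability $p$, and put $P:=\GM(1/q)\,q\cdot(\beta-\cos\pi p)$. Because $q\beta=\operatorname{Re}[z^nh(1/z)^2]$, the function $P-\Ch_n$ is a polynomial of degree less than $n$. Hence, for $Y\in\Y_k$,
\begin{align*}
\Cov(\one_A,\Ch_n(Y))&=\E[(\one_A-p)P(Y)]\leq\int\big((1-p)P^++pP^-\big)\frac{\mathrm d\mu}{q}\\
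&=\GM(1/q)\int_0^1(\one_{\{t<p\}}-p)(\cos\pi t-\cos\pi p)\dd t=\GM(1/q)\,\frac{\sin\pi p}{\pi}.
\end{align*}
The middle equality uses that $\beta$ preserves $\mu$. Taking $A=\{X\leq a\}$ and integrating against $u'(a)\dd a$, we get $C_n\leq\GM(1/q)\,\Xi$.

\emph{Step 5: Approximation.} Both $\varphi$ and $s/\varphi$ are continuous on $[-1,1]$, and their logarithms are $\mu$-integrable. Let $\delta>0$. By Weierstrass' theorem we can take $s/\varphi+\delta\leq q\leq s/\varphi+2\delta$ in Step 3, and $\varphi+\delta\leq1/q\leq\varphi+2\delta$ in Step 4. As $\delta\to0$, the two constants $\GM(s/q)$ and $\GM(1/q)$ tend to $\GM(\varphi)$ by monotone convergence. Neither polynomial depends on $X$, so \eqref{goal} follows.
\end{proof}

\section{Concluding Remarks}\label{seccon}

Knowing all the correlations of an intractable claim leaves open where its residual risk falls. For a prudent investor the worst case places that risk in her poorest states. Her problem can then be solved one wealth level at a time, without law invariance.

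Theorem \ref{sharp} shows that this argument does not extend in general to investors who are not prudent, or to known conditional variances. We have not solved the investment problem in those cases. For $k\geq2$, Theorem \ref{sine} describes only the asymptotic form of the preference, and only for exponential utility. It would be interesting to know, for fixed $k\geq2$, which claim distributions still admit worst cases determined by ranks.

\end{document}
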